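\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hx}{\hat{x}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Double inertia is optimal and single inertia is not:\\ constant-parameter gradient methods for smooth Lipschitz-type equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much each inertial term can accelerate an explicit method for a smooth pseudomonotone equilibrium problem. The bifunction is strongly quasiconvex with modulus $\gamma$ and has smoothness constant $L$. A constant $\eta\in[\gamma,L]$ bounds both its Lipschitz-type constant and its departure from convexity. Put $\kappa=L/\gamma\ge2$ and $\chi=\eta/\gamma$. For unconstrained problems, and for methods with constant parameters and a bounded number of gradient terms, the best worst-case number of iterations per digit of accuracy has order $\kappa$ with no inertial term, $\min\{\kappa,\chi\sqrt\kappa\}$ with one, and $\sqrt{\kappa\chi}$ with two or more. In high dimension no deterministic first-order algorithm improves on the last order. It is attained by a single-loop double-inertial method with a correction term, which does not use $\gamma$ and works on every closed convex set. When $\chi\ge100$ and $\kappa\ge10^4$, the one-term lower bound also holds for relaxed inertial gradient and extragradient methods with variable inertia in $[0,1]$ and step sizes at most $1/L$.

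\medskip\noindent{\bf Keywords:} Equilibrium problem, Strong quasiconvexity, Two-step inertial extrapolation, Complexity

\noindent{\bf MSC classification:} 65K15, 90C26, 90C33, 90C60
\end{abstract}

\section{Introduction}

Let $C\subseteq\R^n$ be nonempty, closed and convex, and let $f:C\times C\to\R$ vanish on the diagonal. We consider the equilibrium problem
\begin{equation}
\text{find }\hx\in C\text{ such that } f(\hx,y)\ge0\quad\text{for all }y\in C. \tag{EP}
\end{equation}
This model contains minimization problems, variational inequalities and Nash games \cite{Fan,BO,Bigi}. Its algorithms are commonly analyzed under the Lipschitz-type condition of Mastroeni \cite{Mas}. The constant $\eta$ in that condition is unchanged when a term $g(y)-g(x)$ is added to $f$. It can therefore be much smaller than the smoothness constant $L$ of $f$.

Iusem and Lara \cite{IL} gave a proximal point method for the nonconvex case in which $f(x,\cdot)$ is strongly quasiconvex in the sense of Polyak \cite{Pol66}. Grad, Lara and Marcavillaca \cite{GLM} added relaxation and one inertial term; see \cite{DP} for an extension to Hadamard manifolds. Tran \cite{Tran} studied, on affine subspaces, the double-inertial extrapolation
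\[
x_k+\theta(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\qquad \theta\ge0\ge\beta .
\]
The second term is meant to speed up the method, as suggested by Polyak's work on multi-step methods \cite{Pol64} and by the examples in \cite{Liang,PL}. However, the convergence theorem in \cite{Tran} has no rate, and the comparison with one inertial term there is numerical. This leaves two questions. Does the second term still help when the one-term competitor is tuned optimally and may use extragradient or correction steps? Would a third term help further? We answer both for smooth problems. The cost is measured in gradient evaluations, so no nonconvex proximal subproblem is treated as free.

Several earlier results are close to ours. For linear problems, stationary multi-step methods are classically studied through their characteristic polynomials \cite{NV,ASS}. One momentum term is optimal for spectra in an ellipse \cite{Azi}, while negative momentum without a correction term is suboptimal for general smooth games \cite{ZW}. For strongly convex--strongly concave saddle problems with modulus $\gamma$ and coupling constant $\eta$, Wang and Li \cite{WL} obtained the order $\sqrt{L\eta}/\gamma$, up to a cubed logarithm, by nested loops. Their bound was recently shown to be tight up to logarithms \cite{NC}, improving the lower bound of \cite{ZHZ}. A near-optimal single-loop method for saddle problems appears in \cite{ZX}. Better rates are available for monotone problems when a splitting into a convex gradient and a monotone remainder is supplied \cite{CLO}. Here we assume no splitting, saddle structure or monotonicity, and our subject is the dependence of the rate on the number of inertial terms.

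\medskip\noindent\textbf{Contributions.} We work under assumptions (A1)--(A4) of Section \ref{sec:alg}, in which $\eta$ also bounds the nonconvexity of $f(x,\cdot)$. Write $\kappa=L/\gamma$ and $\chi=\eta/\gamma$.
\begin{itemize}
\item We give a double-inertial method with a correction term that needs $O(\sqrt{\kappa\chi})$ iterations per digit on any closed convex set. Each iteration uses one gradient and one projection (Theorem \ref{thm:upper}).
\item For $C=\R^n$ and $\kappa\ge2$ we find the exact order for each number of inertial terms, among methods with constant parameters and a bounded number of gradient terms (Theorem \ref{thm:main}):
\begin{center}
\begin{tabular}{lccc}
\toprule
inertial terms & $0$ & $1$ & $2$ or more\\
\midrule
iterations per digit & $\kappa$ & $\min\{\kappa,\chi\sqrt\kappa\}$ & $\sqrt{\kappa\chi}$\\
the case $\chi=\sqrt\kappa$ & $\kappa$ & $\kappa$ & $\kappa^{3/4}$\\
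\bottomrule
\end{tabular}
\end{center}
\item For $\chi\ge100$ and $\kappa\ge10^4$, one planar problem forces the middle order on relaxed inertial gradient and extragradient methods with inertia in $[0,1]$ and steps at most $1/L$, however these parameters vary (Theorem \ref{thm:var}).
\item In high dimension, the order $\sqrt{\kappa\chi}$ is optimal among all deterministic first-order algorithms (Theorem \ref{thm:oracle}). This supporting result is the bifunction counterpart of the lower bound in \cite{NC}. We include a direct proof.
\end{itemize}

\noindent\textbf{Organization.} Section \ref{sec:pre} collects definitions and elementary facts. Section \ref{sec:alg} presents the algorithm and proves its rate. Section \ref{sec:cmp} compares it with other methods, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We use the Euclidean norm and write $P_C$ for the projection onto $C$. A function $g:C\to\R$ is \emph{strongly quasiconvex} with modulus $\gamma>0$ if
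\[
g(ty+(1-t)x)\le\max\{g(x),g(y)\}-t(1-t)\tfrac\gamma2\|x-y\|^2\qquad(x,y\in C,\ t\in[0,1]).
\]
The bifunction $f$ is \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$. We use without comment the identities
\begin{align*}
2\ip{a-b}{b-c}&=\|a-c\|^2-\|a-b\|^2-\|b-c\|^2,\\
\|(1-t)a+tb\|^2&=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2\qquad(t\in\R).
\end{align*}
If $H:C\to\R^n$ is continuous and strongly monotone, there is exactly one $u\in C$ with $\ip{H(u)}{p-u}\ge0$ for all $p\in C$ \cite[Theorem 2.3.3]{FP}.

The following inequality is one of the Routh--Hurwitz conditions for complex polynomials \cite{Frank}.

\begin{lem}\label{lem:RH}
Let $e_1,e_2,e_3$ be the first three elementary symmetric functions of finitely many complex numbers $t_j$ with $\re t_j\ge0$. Then
$(\im e_2)^2\le \re e_1\cdot\re(e_1\bar e_2-e_3)$.
\end{lem}

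\begin{proof}
Put $a_j=\re t_j$ and $b_j=\sum_{l\ne j}\im t_l$. Expansion gives $\re e_1=\sum a_j$, $\im e_2=\sum a_jb_j$ and
\[
\re(e_1\bar e_2-e_3)=\sum_ja_jb_j^2+\sum_{j\ne l}a_j^2a_l+2\sum_{j<l<m}a_ja_la_m .
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{The Algorithm and Convergence Analysis}\label{sec:alg}

Fix $0<\gamma\le\eta\le L$. We assume that (EP) has a solution $\hx$ and that:
\begin{itemize}
\item[(A1)] $f$ is pseudomonotone;
\item[(A2)] $f(x,\cdot)$ is strongly quasiconvex with modulus $\gamma$ for every $x\in C$;
\item[(A3)] $f(x,z)-f(x,y)-f(y,z)\le\eta(\|x-y\|^2+\|y-z\|^2)$ for all $x,y,z\in C$;
\item[(A4)] there is an $L$-Lipschitz map $F:C\to\R^n$ such that, for all $x,y\in C$,
\[
-\eta\|y-x\|^2\le f(x,y)-\ip{F(x)}{y-x}\le L\|y-x\|^2 .
\]
\end{itemize}
We denote this class of problems by $\mathcal E(L,\eta,\gamma)$.

Conditions (A1)--(A3) are those of \cite{GLM,Tran}. The step size condition of \cite{Tran} is meant for $\gamma>12\eta$, and we need no such restriction. Since $\eta$ may always be increased, $\eta\ge\gamma$ is only a normalization. Condition (A4) is additional. It says that $F(x)$ is the gradient of $f(x,\cdot)$ at $x$, and its left half holds if $f(x,\cdot)+\eta\|\cdot\|^2$ is convex. A typical case is $f(x,y)=g(y)-g(x)+f_1(x,y)$, where $g$ is convex with an $L$-Lipschitz gradient and $f_1$, possibly nonconvex, has an $\eta$-Lipschitz gradient. Then (A3) and (A4) hold with constants of order $\eta$ and $L$.

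\subsection{Proposed Method}

\begin{algorithm}[H]
\caption{Double-inertial method with correction}\label{alg}
\begin{algorithmic}[1]
\State Put $\lambda=\dfrac1{96\eta}$, $\tau=\dfrac1{6\sqrt{1+\lambda L}}$ and $\sigma=\dfrac\tau{12}$. Pick $\bar x\in C$, and set $k=0$ and $x_0=v_0=z_0=P_C(\bar x-F(\bar x)/L)$.
\State Compute
\begin{align*}
y_k&=(1-\tau)x_k+\tau v_k,\\
v_{k+1}&=P_C\big((1-\tau)v_k+\tau z_k-\tau\lambda F(y_k)\big),\\
x_{k+1}&=(1-\tau)x_k+\tau v_{k+1},\\
z_{k+1}&=(1-\sigma)z_k+\sigma v_k.
\end{align*}
\State Increase $k$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

All iterates lie in $C$. The first three updates are an accelerated gradient step \cite{Nes,AT} for the proximal subproblem centered at $z_k$. The last update moves the center slowly; averaged centers are also used in \cite{Mal,ZXSL}. With $x_{-1}=x_0$ we have $\tau v_k=x_k-(1-\tau)x_{k-1}$, and hence
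\begin{equation}\label{eq:y}
y_k=x_k+(1-\tau)(x_k-x_{k-1}).
\end{equation}

\begin{rem}\label{rem:double}
Let $C=\R^n$. Then
\begin{align*}
v_{k+1}-v_k&=\tau(z_k-v_k)-\tau\lambda F(y_k),\\
z_{k+1}-v_{k+1}&=(1-\tau-\sigma)(z_k-v_k)+\tau\lambda F(y_k).
\end{align*}
Eliminating $v_k$ and $z_k$ gives, for $k\ge1$,
\begin{equation}\label{eq:double}
x_{k+1}=x_k+\theta(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2})-\tau^2\lambda\big(F(y_k)-(1-\sigma)F(y_{k-1})\big),
\end{equation}
where $\theta=2-2\tau-\sigma>0$ and $\beta=-(1-\tau)(1-\tau-\sigma)<0$. These are the signs proposed in \cite{Liang,Tran}. However, $(\theta,\beta)$ tends to $(2,-1)$ as $L/\eta\to\infty$, far outside the range $\theta<1/2$ of \cite{Tran}.

Conversely, any three starting points $x_{-2},x_{-1},x_0$ for \eqref{eq:y}--\eqref{eq:double} determine $v_{-1}$, $v_0$ and then $z_{-1}$ by the formulas above. Step 2 started from $(x_{-1},v_{-1},z_{-1})$ produces the same sequence.
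\end{rem}

\subsection{Convergence Analysis}

Problem (EP) has no objective function. In its place we use the line integral
\[
I(x,y)=\int_0^1\ip{F(x+t(y-x))}{y-x}\,dt=-I(y,x).
\]
Part (c) below shows that its dependence on the path is controlled by $\eta$ alone. The product form of that bound is essential, because we apply it to very thin triangles.

\begin{lem}\label{lem:I}
Under {\rm(A1)--(A4)} the following hold for all $x,y,z\in C$.
\begin{itemize}
\item[\rm(a)] $\ip{F(\hx)}{y-\hx}\ge0$ and $\ip{F(y)}{y-\hx}\ge\frac\gamma2\|y-\hx\|^2$. In particular, $\hx$ is the only solution.
\item[\rm(b)] $-2\eta\|y-x\|^2\le I(x,y)-\ip{F(x)}{y-x}\le\frac L2\|y-x\|^2$.
\item[\rm(c)] $|I(x,y)+I(y,z)-I(x,z)|\le6\eta\|x-y\|\,\|y-z\|$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $f(\hx,\hx+t(y-\hx))\ge0$. By (A1), $f(y,\hx)\le0=f(y,y)$, so (A2) gives $f(y,y+t(\hx-y))\le-t(1-t)\frac\gamma2\|y-\hx\|^2$. Divide both inequalities by $t$ and let $t\downarrow0$, using (A4). If $y$ is another solution, then $\ip{F(y)}{\hx-y}\ge0$, so $y=\hx$.

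(b) The upper bound is the Lipschitz continuity of $F$. For the lower bound we bisect $[x,y]$ repeatedly, as in the sewing lemma \cite{FdP}. If $p_0=x,\dots,p_{2^j}=y$ are equally spaced, (A3) gives
\[
f(x,y)\le\sum_if(p_i,p_{i+1})+\eta\|x-y\|^2\big(2^{-1}+\dots+2^{-j}\big).
\]
By (A4) the sum tends to $I(x,y)$. Therefore
\begin{equation}\label{eq:sew}
f(x,y)\le I(x,y)+\eta\|x-y\|^2,
\end{equation}
and the left half of (A4) finishes the proof.

(c) Let $p_1,\dots,p_4$ be consecutive vertices of a square of side $h$ in $C$. By \eqref{eq:sew} and (A3),
\[
I(p_1,p_2)+I(p_2,p_3)\ge f(p_1,p_3)-4\eta h^2,\qquad I(p_3,p_4)+I(p_4,p_1)\ge f(p_3,p_1)-4\eta h^2 .
\]
Condition (A3) with $z=x$ gives $f(p_1,p_3)+f(p_3,p_1)\ge-4\eta h^2$. Using both orientations, we see that the circulation of $F$ around the square is at most $12\eta h^2$ in absolute value.

If $x,y,z$ are collinear, the left side of (c) is zero. Otherwise, the tangential part of $F$ is a planar Lipschitz field on the triangle $xyz$. It is differentiable almost everywhere. Letting $h\to0$ shows that its curl is at most $12\eta$ in absolute value at interior points of differentiability. The triangle has area at most $\frac12\|x-y\|\|y-z\|$, so Green's formula gives (c).
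\end{proof}

For $z\in C$ define
\[
H_z(p)=\lambda F(p)+p-z,\qquad J_z(p,p')=\lambda I(p,p')+\tfrac12\|p'-z\|^2-\tfrac12\|p-z\|^2 .
\]
Then $J_z$ is antisymmetric, and Lemma \ref{lem:I}(b) gives
\begin{equation}\label{eq:J}
\tfrac{15}{32}\|p'-p\|^2\le J_z(p,p')-\ip{H_z(p)}{p'-p}\le\frac{\|p'-p\|^2}{72\tau^2}.
\end{equation}
Hence $H_z$ is strongly monotone with modulus $15/16$. Let $u(z)$ solve its variational inequality on $C$. Adding the inequalities for $z$ and $z'$ yields
\begin{equation}\label{eq:u}
\|u(z)-u(z')\|\le\tfrac{16}{15}\|z-z'\|.
\end{equation}
The point $u(z)$ is used only in the analysis. Put $e_z(p)=J_z(u(z),p)$. By \eqref{eq:J} and Lemma \ref{lem:I}(c), for $p,p'\in C$,
\begin{gather}
e_z(p)\ge\tfrac{15}{32}\|p-u(z)\|^2,\label{eq:e}\\
|J_z(p,p')-e_z(p')+e_z(p)|\le\tfrac1{16}\|p-u(z)\|\,\|p'-p\|.\label{eq:coc}
\end{gather}

Set $\mu=\lambda\gamma/2\le1/192$, $u_k=u(z_k)$, $e_k=e_{z_k}$ and
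\[
E_k=e_k(x_k)+\tfrac12\|v_k-u_k\|^2,\qquad D_k=\tfrac12\|v_k-\hx\|^2+6\|z_k-\hx\|^2 .
\]
Thus $E_k$ is the error in the current subproblem, and $D_k$ is the error in (EP). In the next two lemmas we drop the index $k$, write the index $k+1$ as $+$, and put $H=H_{z_k}$ and $J=J_{z_k}$. By \eqref{eq:e} and the definition of $y$,
\begin{equation}\label{eq:B}
\|y-u\|^2\le\|x-u\|^2+\|v-u\|^2\le\tfrac{32}{15}E .
\end{equation}

\begin{lem}\label{lem:step}
Under {\rm(A1)--(A4)}, every iteration of Algorithm \ref{alg} satisfies
\begin{align}
e(x_+)+\tfrac12\|v_+-u\|^2&\le(1-\tfrac9{10}\tau)E,\label{eq:local}\\
D_++e(x_+)&\le D+e(x)+\tfrac65\tau E-\tfrac\tau2\|y-z\|^2\notag\\
&\quad-\tfrac\tau2(1-\sigma)\|v-z\|^2-\tau\mu\|y-\hx\|^2.\label{eq:global}
\end{align}
\end{lem}

\begin{proof}
Put $A=\|y-u\|$, $s=\|v_+-v\|$ and $t=\|v_+-y\|$. The point $v_+$ is the projection of $(1-\tau)v+\tau y-\tau H(y)$. Hence, for every $p\in C$,
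\begin{equation}\label{eq:proj}
\tau\ip{H(y)}{v_+-p}+\tfrac12\|v_+-p\|^2\le\tfrac{1-\tau}2\big(\|v-p\|^2-s^2\big)+\tfrac\tau2\big(\|y-p\|^2-t^2\big).
\end{equation}
We have $\tau(v_+-y)=(x_+-y)-(1-\tau)(x-y)$. Also $\|x_+-y\|=\tau s$ and $(1-\tau)\|x-y\|=\tau\|v-y\|\le\tau(s+t)$. So \eqref{eq:J} and \eqref{eq:coc} give
\begin{align*}
\tau\ip{H(y)}{v_+-y}&\ge J(y,x_+)-\tfrac1{72}s^2-(1-\tau)J(y,x)\\
&\ge e(x_+)-(1-\tau)e(x)-\tau e(y)-\tfrac1{72}s^2-\tfrac\tau{16}A(2s+t).
\end{align*}
Since $\tau\le\frac16$, Young's inequality gives $\frac\tau{16}A(2s+t)\le\frac25s^2+\frac\tau2t^2+\frac\tau{256}A^2$. Moreover $\frac1{72}+\frac25\le\frac{1-\tau}2$. Substituting in \eqref{eq:proj}, we obtain
\begin{multline}\label{eq:master}
e(x_+)+\tfrac12\|v_+-p\|^2+\tau\ip{H(y)}{y-p}\\
\le(1-\tau)\big(e(x)+\tfrac12\|v-p\|^2\big)+\tfrac\tau2\|y-p\|^2+\tau\big(e(y)+\tfrac1{256}A^2\big).
\end{multline}

Take $p=u$. By \eqref{eq:J}, $\ip{H(y)}{y-u}\ge e(y)+\frac{15}{32}A^2$. Hence the left side of \eqref{eq:local} is at most $(1-\tau)E+\frac9{256}\tau A^2$, and \eqref{eq:local} follows from \eqref{eq:B}.

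Next we bound $e(y)$. By \eqref{eq:y}, the point $y'=2x-y$ lies on the segment $[x_{k-1},x_k]\subseteq C$. By \eqref{eq:J}, $J(x,y)+J(x,y')\le\frac1{36}\|v-x\|^2$. Since $e(y')\ge0$, inequality \eqref{eq:coc} gives
\[
e(y)\le2e(x)+\tfrac1{36}\|v-x\|^2+\tfrac\tau8\|x-u\|\,\|v-x\| .
\]
Using \eqref{eq:B} and its consequence $\|v-x\|^2\le\frac{64}{15}E$, we get
\begin{equation}\label{eq:ey}
e(y)+\tfrac1{256}A^2\le2e(x)+\tfrac{32}{15}\big(\tfrac1{18}+\tfrac{\sqrt2}{48}+\tfrac1{256}\big)E\le e(x)+\tfrac65E .
\end{equation}

Now take $p=\hx$ in \eqref{eq:master}. By Lemma \ref{lem:I}(a),
\[
\ip{H(y)}{y-\hx}\ge\mu\|y-\hx\|^2+\tfrac12\big(\|y-z\|^2+\|y-\hx\|^2-\|z-\hx\|^2\big).
\]
Insert this and \eqref{eq:ey}, and add the identity
\[
6\|z_+-\hx\|^2=(6-\tfrac\tau2)\|z-\hx\|^2+\tfrac\tau2\|v-\hx\|^2-\tfrac\tau2(1-\sigma)\|v-z\|^2 .
\]
The result is \eqref{eq:global}.
\end{proof}

It remains to account for the motion of the center.

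\begin{lem}\label{lem:W}
Under {\rm(A1)--(A4)}, the numbers $W_k=D_k+e_k(x_k)+(2-\frac\tau4)E_k$ satisfy
\[
W_{k+1}\le\Big(1-\frac{\tau\lambda\gamma}{28}\Big)W_k\qquad\text{and}\qquad\|x_k-\hx\|\le3\sqrt{W_k}.
\]
\end{lem}

\begin{proof}
We have $e_+(x_+)=J(u_+,x_+)-\ip{z_+-z}{x_+-u_+}$. Apply \eqref{eq:coc} with $p=u_+$, and use $e(u_+)\ge0$ and \eqref{eq:u}. This gives the first of the inequalities
\begin{align*}
e_+(x_+)&\le e(x_+)+\tfrac{16}{15}\|z_+-z\|\,\|x_+-u_+\|,\\
\|v_+-u_+\|^2&\le\|v_+-u\|^2+\tfrac{32}{15}\|z_+-z\|\,\|v_+-u_+\|,
\end{align*}
and the second follows directly from \eqref{eq:u}. Since $\|z_+-z\|=\frac\tau{12}\|v-z\|$, inequality \eqref{eq:B} at index $k+1$ yields
\begin{align*}
e_+(x_+)+2E_+-3e(x_+)-\|v_+-u\|^2
&\le\tfrac{4\tau}{45}\|v-z\|\big(3\|x_+-u_+\|+2\|v_+-u_+\|\big)\\
&\le\tfrac{4\tau}{45}\|v-z\|\sqrt{13\cdot\tfrac{32}{15}E_+}\\
&\le\tfrac\tau4\big(\|v-z\|^2+E_+\big).
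\end{align*}
Add \eqref{eq:global} and twice \eqref{eq:local}. As $\sigma\le\frac1{72}$, we obtain
\[
W_+\le W-\tau\Big[\tfrac7{20}E+\tfrac15\|v-z\|^2+\tfrac12\|y-z\|^2+\mu\|y-\hx\|^2\Big].
\]
On the other hand,
\[
W\le3E+D\le3E+\|v-z\|^2+14\|y-z\|^2+14\|y-\hx\|^2 .
\]
So the bracket is at least $\mu W/14$, which is the first claim. The second follows from $\|v-\hx\|^2\le2W$ and $\|x-v\|^2\le\frac{64}{15}E\le\frac94W$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $C$ be closed and convex, let $\hx$ solve {\rm(EP)}, and assume {\rm(A1)--(A4)}. Then Algorithm \ref{alg} satisfies
\[
\|x_k-\hx\|\le30(1+\lambda L)\Big(1-\frac{\tau\lambda\gamma}{28}\Big)^{k/2}\|\bar x-\hx\|,\qquad\text{where}\quad\tau\lambda\gamma\ge\frac1{580\sqrt{\kappa\chi}} .
\]
Thus $O\big(\sqrt{\kappa\chi}\,\log\frac{L}{\eta\varepsilon}\big)$ iterations reduce the distance to $\hx$ by any factor $\varepsilon\le\frac12$.
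\end{thm}

\begin{proof}
Let $R=\|\bar x-\hx\|$. Lemma \ref{lem:I}(a) gives $\hx=P_C(\hx-F(\hx)/L)$. Hence $\|x_0-\hx\|\le2R$ and $\|x_0-\bar x\|\le3R$. The projection inequality $\ip{F(\bar x)+L(x_0-\bar x)}{x_0-u_0}\le0$ then gives $\ip{F(x_0)}{x_0-u_0}\le6LR\|x_0-u_0\|$. By \eqref{eq:J},
\[
e_0(x_0)\le6\lambda LR\|x_0-u_0\|-\tfrac{15}{32}\|x_0-u_0\|^2\le\tfrac{96}5(\lambda LR)^2 .
\]
Therefore $W_0\le26R^2+(3+\frac{32}{15})e_0(x_0)\le100(1+\lambda L)^2R^2$, and Lemma \ref{lem:W} applies. The bound on $\tau\lambda\gamma$ follows from $1+\lambda L\le\frac{97}{96}L/\eta$.
\end{proof}

\section{Comparison with Other Methods}\label{sec:cmp}

In this section $C=\R^n$ and $\kappa\ge2$. We first specify the competing methods.

\begin{dfn}
Let $q\ge2$ and $0\le d\le q$. A \emph{method of type $(d,q)$} starts from arbitrary points $x_{-q},\dots,x_0$ and computes
\begin{align*}
w_k^i&=x_k+\sum_{j=1}^qa_{ij}(x_{k+1-j}-x_{k-j})+\sum_{l<i}c_{il}F(w_k^l)\qquad(i=1,\dots,q),\\
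x_{k+1}&=x_k+\sum_{j=1}^d\theta_j(x_{k+1-j}-x_{k-j})+\sum_{i=1}^qb_iF(w_k^i).
\end{align*}
The coefficients are real constants of any sign and size, and may depend on $L,\eta,\gamma$. Let $T_{d,q}$ be the infimum of all $T\ge1$ for which some such method and some constant $K$ satisfy
\begin{equation}\label{eq:T}
\|x_k-\hx\|\le Ke^{-k/T}\max_{-q\le j\le0}\|x_j-\hx\|
\end{equation}
for all $k\ge0$, all dimensions, all problems in $\mathcal E(L,\eta,\gamma)$ and all starting points.
\end{dfn}

Here $d$ is the number of inertial terms. Type $(1,q)$ includes the heavy ball and Nesterov methods and the linearized constant-parameter form of the method of \cite{GLM}. It also includes the extragradient, optimistic and reflected gradient methods with relaxation and one inertial term. The recursion \eqref{eq:double} has type $(2,2)$.

We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\le cY$ with $c$ depending only on $q$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Our main result is the following.

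\begin{thm}\label{thm:main}
For $q\ge2$, $\kappa\ge2$ and $1\le\chi\le\kappa$,
\[
T_{0,q}\asymp\kappa,\qquad T_{1,q}\asymp\min\{\kappa,\chi\sqrt\kappa\},\qquad T_{d,q}\asymp\sqrt{\kappa\chi}\quad(2\le d\le q).
\]
\end{thm}

The proof is completed at the end of the section.

\subsection{At Most One Inertial Term}

Identify $\R^2$ with $\mathbb C$. For $\xi\in\mathbb C$ put
\[
f_\xi(x,y)=\tfrac12\re\xi\,(|y|^2-|x|^2)+\im\xi\,\ip{\mathrm ix}{y}.
\]
This bifunction is antisymmetric, and $F(x)=\xi x$. The left side of (A3) equals $\im\xi\,\ip{\mathrm i(x-y)}{z-y}$. Hence $f_\xi$ belongs to $\mathcal E(L,\eta,\gamma)$, with $\hx=0$, whenever
\begin{equation}\label{eq:adm}
\re\xi\ge\gamma,\qquad|\im\xi|\le\eta,\qquad|\xi|\le L .
\end{equation}

\begin{prop}\label{prop:low}
$T_{0,q}\gtrsim\kappa$ and $T_{1,q}\gtrsim\min\{\kappa,\chi\sqrt\kappa\}$.
\end{prop}

\begin{proof}
Scale so that $L=1$; then $\gamma\le\frac12$. Replacing $\eta$ by $\min\{\eta,\sqrt\gamma\}$ shrinks the class and leaves both bounds unchanged. So assume $\eta^2\le\gamma$. Let a method of type $(1,q)$ satisfy \eqref{eq:T}, and put $r=1-e^{-1/T}\ge1/(2T)$. We must show that
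\begin{equation}\label{eq:goal}
r\lesssim\gamma+\gamma^{3/2}/\eta,\qquad\text{and that } r\lesssim\gamma\text{ if }\theta_1=0 .
\end{equation}

On $f_\xi$ the method is a linear recurrence with characteristic polynomial
\[
P(\zeta,\xi)=\zeta^{q-1}(\zeta-1)(\zeta-\theta_1)+\xi R(\zeta,\xi).
\]
Here $R$ has real coefficients, degree at most $q$ in $\zeta$, and degree less than $q$ in $\xi$. Every nonzero root $\zeta$ gives a trajectory $x_k=\zeta^k$. So under \eqref{eq:adm} all roots $\zeta_j$ satisfy $|\zeta_j|\le1-r$. In particular, the coefficients of $P(\cdot,\xi)$ are bounded by $2^{q+1}$ for $\xi\in[\frac12,1]$. By interpolation in $\xi$, all coefficients of $P$ are $O(1)$. Under \eqref{eq:adm} we can write
\[
P(1+s,\xi)=\sum_jA_j(\xi)s^j=A_0(\xi)\prod_j(1+t_js),\qquad t_j=\frac1{1-\zeta_j},
\]
with $\re t_j>0$ and $|t_j|\le1/r$.

\emph{The real point $\xi=\gamma$.} Put $a_j=A_j(\gamma)$. Then $a_0>0$ and $a_1/a_0=\sum t_j>0$. Since $A_0(0)=0$, we have $a_0=\alpha\gamma$ with $0<\alpha\lesssim1$. By the Gauss--Lucas theorem, the roots of $\partial_\zeta P(\cdot,\gamma)$ also have modulus at most $1-r$. The logarithmic derivatives of $P$ and $\partial_\zeta P$ at $\zeta=1$ therefore give
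\begin{equation}\label{eq:real}
r\lesssim\gamma\alpha/a_1,\qquad r|a_2|\lesssim a_1 .
\end{equation}
Also $A_1(0)=1-\theta_1$ and $A_2(0)=1+(q-1)(1-\theta_1)$. Hence
\[
a_1=1-\theta_1+O(\gamma),\qquad a_2=1+O(a_1+\gamma).
\]
Fix a small $c>0$ and a large $M\ge1$, depending only on $q$. If $\gamma\ge c$, or $a_1\ge c$, or $\alpha\le Ma_1$, then $r\lesssim\gamma$ by $r\le1$ or \eqref{eq:real}. This covers the case $\theta_1=0$. Otherwise $a_2\ge\frac34$, so $r\lesssim a_1$, and we are done if $a_1\le\gamma$. There remains the case
\[
\eta^2\le\gamma<a_1<\min\{c,\alpha/M\}.
\]

\emph{The complex point $\xi=\gamma+\mathrm i\eta$.} This point satisfies \eqref{eq:adm}. Lemma \ref{lem:RH}, multiplied by $|A_0|^4$, gives
\begin{equation}\label{eq:RH}
\big(\im(A_2\bar A_0)\big)^2\le\re(A_1\bar A_0)\,\re(A_1\bar A_2-A_3\bar A_0).
\end{equation}
The polynomials $A_j$ are real, so $\re A_j=a_j+O(\eta^2)$ and $\im A_j=\eta A_j'(\gamma)+O(\eta^3)=O(\eta)$. Moreover $A_0'(\gamma)=\alpha+O(\gamma)$. Thus
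\[
\re A_0=\alpha\gamma+O(\eta^2)=O(\gamma),\quad\im A_0=\eta(\alpha+O(\gamma)),\quad\re A_1=O(a_1),\quad\re A_2\ge\tfrac12 .
\]
For $M$ large it follows that
\begin{gather*}
|\im(A_2\bar A_0)|\ge\tfrac14\alpha\eta,\qquad\re(A_1\bar A_0)=O\big(\alpha(a_1\gamma+\eta^2)\big),\\
\re(A_1\bar A_2-A_3\bar A_0)=O(a_1).
\end{gather*}
Put $X=\alpha/a_1$. Then \eqref{eq:RH} yields $X\lesssim1+a_1\gamma/\eta^2\lesssim1+\gamma/(\eta^2X)$, so $X\lesssim1+\sqrt\gamma/\eta$. With \eqref{eq:real} this proves \eqref{eq:goal}.
\end{proof}

These lower bounds are attained on the whole nonconvex class.

\begin{prop}\label{prop:up}
$T_{0,q}\lesssim\kappa$ and $T_{1,q}\lesssim\min\{\kappa,\chi\sqrt\kappa\}$.
\end{prop}

\begin{proof}
Translate so that $\hx=0$. The extragradient step \cite{Kor}, $w=x-F(x)/(2L)$ and $x_+=x-F(w)/(2L)$, has type $(0,2)$. Since $\|x_+-w\|\le\frac12\|x-w\|$, Lemma \ref{lem:I}(a) gives
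\[
\|x_+\|^2=\|x\|^2-\tfrac1L\ip{F(w)}w-\|x-w\|^2+\|x_+-w\|^2\le\big(1-\tfrac1{4\kappa}\big)\|x\|^2 .
\]
So $T_{1,q}\le T_{0,q}\lesssim\kappa$.

Now let $\chi\le\sqrt\kappa$. Put $\nu=\chi/\sqrt\kappa$, $\theta=1-\nu$ and $h=1/(14000L)$, and consider
\[
y_k=x_k+\theta(x_k-x_{k-1}),\qquad x_{k+1}=y_k-hF(y_k).
\]
In this proof let $\delta=6h\eta$ and $\mu=h\gamma/2$, so that $\mu\le\delta\le\delta^2/\mu\le\nu^2/192$. Write $m=x_k-x_{k-1}$, $G=hF(y)=\theta m-m_+$ and $g(p)=hI(0,p)$. Lemma \ref{lem:I} gives $g\ge0$, $\ip Gy\ge\mu\|y\|^2$, $g(y)\le\ip Gy+\frac\delta3\|y\|^2$, and
\begin{align*}
g(x_+)-g(y)&\le-\|G\|^2+\tfrac{hL}2\|G\|^2+\delta\|y\|\|G\|,\\
g(y)-g(x)&\le\theta\ip Gm+\tfrac\delta3\|m\|^2+\delta\|y\|\|m\|.
\end{align*}
Add these and use $2\ip G{m_+}=\theta^2\|m\|^2-\|m_+\|^2-\|G\|^2$. For $U=g(x)+\frac12\|m\|^2$ and $Z=\|m\|^2+\|G\|^2$ we get
\[
U_+-U\le-\tfrac\nu4Z+\delta\|y\|(\|m\|+\|G\|)\le-\tfrac\nu8Z+\tfrac{4\delta^2}\nu\|y\|^2\le-\tfrac\nu8Z+\tfrac\nu{48}\ip Gy .
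\]
For $Q=\theta\ip xm+\frac\nu2\|x\|^2$, expansion gives
\[
Q_+-Q=-\ip Gy+\theta\ip Gm+(1-\tfrac\nu2)\|\theta m-G\|^2\le-\ip Gy+\tfrac32Z .
\]
Thus $V=U+\frac\nu{24}Q$ satisfies $V_+\le V-\frac\nu{48}(Z+\ip Gy)$. By Young's inequality, $V\ge\nu^2\|x\|^2/60$. The bounds above on $g(y)$ and $g(x_+)-g(y)$ also give
\[
V_+\lesssim Z+\ip Gy+\nu^2\|y\|^2\lesssim\frac{\nu^2}\mu\big(Z+\ip Gy\big).
\]
Hence $(1+c\mu/\nu)V_+\le V$ for an absolute constant $c>0$. Since $\nu/\mu=28000\chi\sqrt\kappa$ and $V_0\lesssim\|x_0\|^2+\|x_{-1}\|^2$, the proof is complete.
\end{proof}

Inertial methods are often run with variable parameters or restarts. For the standard schemes with the usual step sizes, this does not improve the order. Consider
\begin{equation}\label{eq:var}
y_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\rho_k\lambda_kF\big(y_k-\lambda_k'F(y_k)\big).
\end{equation}
This is the relaxed inertial gradient method if $\lambda'_k=0$, and the relaxed inertial extragradient method if $\lambda'_k=\lambda_k$.

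\begin{thm}\label{thm:var}
Let $\chi\ge100$ and $\kappa\ge10^4$. There is a problem in $\mathcal E(L,\eta,\gamma)$ on $\R^2$ with the following property. For $x_{-1}=x_0$ and all sequences $\theta_k\in[0,1]$, $\rho_k\in[0,2]$ and $\lambda_k,\lambda_k'\in[0,1/L]$, the iterates \eqref{eq:var} satisfy
\[
\|x_{k+1}-\hx\|^2\ge\Big(1-\frac{28}{\min\{\kappa,\chi\sqrt\kappa\}}\Big)\|x_k-\hx\|^2\qquad(k\ge0).
\]
\end{thm}

\begin{proof}
Let $L=1$ and $b=\min\{\eta,\sqrt\gamma\}\ge100\gamma$, and take $f_\xi$ with $\xi=\gamma-\mathrm ib$. Put $a=5\gamma/b\le\frac1{20}$ and $r=8\gamma+4a\sqrt\gamma\le0.003$. Then $r\le28\gamma^{3/2}/b=28/\min\{\kappa,\chi\sqrt\kappa\}$. We may assume $x_0\ne0$. It suffices to show that every ratio $x_k/x_{k-1}$ lies in
\[
\Omega=\big\{\zeta\in\mathbb C:\ \im\zeta\ge0,\ \ 1-|\zeta|^2\le\min\{a\im\zeta,\,r\}\big\}.
\]
This holds for $k=0$. Let $\zeta=x_k/x_{k-1}\in\Omega$ and $\delta=1-|\zeta|^2$. The next ratio is $tw$, where
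\[
w=1+\theta_k-\theta_k/\zeta,\qquad t=1-h\xi(1-\lambda_k'\xi),\qquad h=\rho_k\lambda_k\le2 .
\]
Direct computation gives $\re w\ge0.9$ and
\[
\im w=\frac{\theta_k\im\zeta}{1-\delta}\ge0,\qquad1-|w|^2=\theta_k\,\frac{\delta-(1+\theta_k)|\zeta-1|^2}{1-\delta}\le a\im w .
\]

We claim that also $1-|w|^2\le r-8\gamma$. This is clear if $\delta\le0$. If $\delta>0$, then $|\zeta-1|\ge\im\zeta\ge\delta/a$, so the last fraction is at most $\delta-\delta^2/(2a^2)$. This is at most $r-8\gamma$: either $\delta\le4a\sqrt\gamma=r-8\gamma$, or $\delta^2/(2a^2)\ge8\gamma$ and $\delta\le r$.

Finally, $c=\re t$ lies in $[1-2h\gamma,1]$, and $\im t\ge0.9hb$. Hence
\begin{align*}
1-|tw|^2&\le1-c^2+c^2(1-|w|^2)\le4h\gamma+c\min\{a\im w,\,r-8\gamma\},\\
a\im(tw)&=ca\im w+a\im t\,\re w\ge ca\im w+4h\gamma .
\end{align*}
So $tw\in\Omega$.
\end{proof}

\subsection{Arbitrary First-Order Algorithms}

A \emph{query} at a pair $(x,y)$ returns $f(x,y)$ and both partial gradients of $f$. The proof below uses the resisting oracle technique of \cite{NY,CDHS}. As noted in the introduction, a lower bound of this order for saddle problems is given in \cite{NC}.

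\begin{thm}\label{thm:oracle}
There is an absolute constant $K_1$ with the following property. Let $\kappa\ge2$ and $k\ge0$, and let $n$ be sufficiently large. For every deterministic algorithm making $k$ queries, there is a continuously differentiable $f\in\mathcal E(L,\eta,\gamma)$ on $\R^n$, with $\hx\ne0$, for which the output $w$ satisfies
\[
\|w-\hx\|\ge\tfrac1{10}\exp\big(-K_1k/\sqrt{\kappa\chi}\big)\|\hx\| .
\]
The bifunction can be taken monotone, and convex in its second argument.
\end{thm}

\begin{proof}
\emph{Step 1: a function of four variables.} Write $[t]_+=\max\{t,0\}$. With $r=p-s$, $r'=p'-s'$ and $z=r'-r$, define
\[
\Psi(p,s,p',s')=s'p-sp'+\tfrac12(r'^2-r^2)+z|z|-\tfrac12[z-2s']_+^2+\tfrac12[-z-2s]_+^2 .
\]
This function has a Lipschitz gradient that vanishes at the origin. It changes sign when primed and unprimed variables are exchanged. It has three further properties.
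\begin{itemize}
\item[(i)] $\Psi+2r^2$ is convex in $(p,s)$, because $z|z|+r^2$ and $r^2-[z-2s']_+^2$ are.
\item[(ii)] If $s=s'=0$, then $\partial_s\Psi=-z+2|z|-[z]_+-3[-z]_+=0$. By antisymmetry, $\partial_{s'}\Psi=0$ too.
\item[(iii)] If $p=s=p'=s'=t>0$, then $\partial_p\Psi=t$ and $\partial_s\Psi=-t$.
\end{itemize}

\emph{Step 2: the bifunction.} Fix $\mu\in(0,1]$ and integers $m,N\ge1$. Let $a,b\in\R^{3m}$ be the normalized indicator vectors of the first $m$ and the last $m$ coordinates. Let $S$ be the symmetric matrix with
\[
\ip{Su}u=\mu\|u\|^2+16m^2\sum_{j<3m}(u_j-u_{j+1})^2\ge\mu\|u\|^2+8\ip{a-b}u^2;
\]
the inequality is Cauchy--Schwarz. Put $\omega=2/\ip{a+b}{S^{-1}(a+b)}$ and $\varphi=\omega S^{-1}(a+b)$. By reflection symmetry, $\ip a\varphi=\ip b\varphi=1$. The constant vector is an eigenvector of $S$ with eigenvalue $\mu$, so $\omega\le\frac32\mu$. Put $c=\sqrt{1+\omega^2}\le2$ and $\varrho=c-\omega$. Then $1/\varrho=c+\omega$ and $e^{-3\mu/2}\le\varrho<1$.

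For $x,y\in(\R^{3m})^N$ let $p_i=\ip a{y_i}$, $s_i=\ip b{y_i}$, $p_i'=\ip a{x_i}$ and $s_i'=\ip b{x_i}$. Define $f(x,y)=g(y)-g(x)+f_1(x,y)$, where
\begin{align*}
g(y)&=\tfrac12\sum_i\ip{Sy_i}{y_i}-p_1+\tfrac\varrho2s_N^2,\\
f_1(x,y)&=\sum_{i<N}(s_ip'_{i+1}-s_i'p_{i+1})+c\sum_i\Psi(p_i,s_i,p_i',s_i').
\end{align*}
Then $f$ is antisymmetric, and $f(x,\cdot)$ is $\mu$-strongly convex by (i). The gradient of $f_1$ has an absolute Lipschitz constant, and the left side of (A3) is the mixed difference $f_1(x,z)-f_1(x,y)-f_1(y,z)+f_1(y,y)$. Also $\|S\|\le65m^2$. So (A1)--(A4) hold with constants $(K_0m^2,K_0,\mu)$ in place of $(L,\eta,\gamma)$, for an absolute $K_0\ge1$.

The solution is $\hx_i=\varrho^i\varphi$. Indeed, by (iii) the $i$th block of $F(\hx)$ is
\[
\varrho^i\big(\omega(a+b)+\varrho b-a/\varrho+c(a-b)\big)=0 .
\]

\emph{Step 3: crossing a block takes $m$ queries.} For $1\le i\le N$ and $m\le l<2m$, consider the subspace of vectors supported on the blocks before $i$ and the first $l$ coordinates of block $i$. List these subspaces increasingly as $U_1\subset\dots\subset U_{mN}$. If $x,y$ lie in the subspace with indices $(i,l)$, then $s_i=s_i'=0$ and all later blocks vanish. By (ii), and since $S$ is tridiagonal, both gradients of $f$ at $(x,y)\in U_j\times U_j$ lie in $U_{j+1}$.

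Take $i=\lceil(k+1)/m\rceil$, $N=2i$ and $n\ge3mN+2k+1$. For an $n\times3mN$ matrix $O$ with orthonormal columns, put $\Pi=\mathrm{Id}-OO^\top$ and
\[
\tilde f(x,y)=f(O^\top x,O^\top y)+\tfrac\mu2\big(\|\Pi y\|^2-\|\Pi x\|^2\big).
\]
This problem lies in the same class and has solution $O\hx$. We choose $O$ while the algorithm runs. Before query $j$, the columns belonging to $U_j$ are fixed. All later columns are chosen orthogonal to both points of that query. The answer then depends only on the columns belonging to $U_{j+1}$, which we fix next.

Treating the output as query $k+1$ gives $O^\top w\in U_{k+1}$. So the last $i$ blocks of $O^\top w$ vanish. Since $i\le k/m+1$,
\[
\frac{\|w-O\hx\|}{\|O\hx\|}\ge\frac{\varrho^i}{\sqrt{1+\varrho^{2i}}}\ge\frac1{10}\exp\Big(-\frac{3\mu k}{2m}\Big).
\]

\emph{Step 4: scaling.} If $\chi\ge K_0$, take $\mu=K_0/\chi$ and $m=\lfloor\sqrt{L/\eta}\rfloor$, and multiply $\tilde f$ by $\eta/K_0$. The result lies in $\mathcal E(L,\eta,\gamma)$, and $\mu/m\le2K_0/\sqrt{\kappa\chi}$.

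If $\chi<K_0$, use $f(x,y)=g(y)-g(x)$ with the classical quadratic $g(y)=\frac12\ip{Ay}y-y_1$ on $\R^N$ \cite{Nes}. Here $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $A$ is tridiagonal with off-diagonal entries $-1$ and diagonal entries $\varrho+1/\varrho$, except that the last is $1/\varrho$. Its spectrum lies in $[(1-\varrho)^2/\varrho,(1+\varrho)^2/\varrho]$, which scales to $[\gamma,L]$, and $\hx_j=\varrho^j$. The argument of Step 3, with blocks of one coordinate, gives the lower bound $\varrho^{k+1}/\sqrt2\ge\frac1{10}e^{-3k/\sqrt\kappa}$. So $K_1=3K_0$ works in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Propositions \ref{prop:low} and \ref{prop:up} settle $d=0$ and $d=1$. Let $d\ge2$.

By Remark \ref{rem:double}, the recursion \eqref{eq:double} with arbitrary starting points is Step 2 of Algorithm \ref{alg} started from some state. Lemmas \ref{lem:step} and \ref{lem:W} used the initialization only to ensure feasibility of the points involved, which is automatic for $C=\R^n$. Since $F(\hx)=0$, $u(\hx)=\hx$, and $F$ and $u$ are Lipschitz, the initial value of $W$ is at most $K'\max_j\|x_j-\hx\|^2$, with $K'$ depending only on $L$ and $\eta$. Lemma \ref{lem:W} now gives $T_{d,q}\lesssim\sqrt{\kappa\chi}$.

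Conversely, $k$ iterations of a method of type $(d,q)$ started at the origin use at most $qk$ queries. Comparing \eqref{eq:T} with Theorem \ref{thm:oracle} as $k\to\infty$ gives $T_{d,q}\ge\sqrt{\kappa\chi}/(K_1q)$.
\end{proof}

\section{Conclusion}\label{sec:con}

For smooth equilibrium problems satisfying (A1)--(A4), a second inertial term changes the order of the best constant-parameter gradient method whenever $\gamma\ll\eta\ll L$. The gain reaches a factor of order $\kappa^{1/4}$, and further inertial terms cannot improve the order. Two terms, together with a correction term, attain the optimal deterministic first-order rate.

The constants have not been optimized, so the results concern orders of growth and make no claim about problems with moderate $\kappa$. Our one-term lower bounds do not cover variable-parameter schemes other than \eqref{eq:var} in the stated ranges. We also leave open the optimal rate when the nonconvexity of $f(x,\cdot)$ is much larger than the Lipschitz-type constant.

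\end{document}
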